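# Consensus and Dynamic Regret over Time-Varying Networks with Guaranteed Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Any-Batch Mirror Descent (DABMD) is analyzed under an unusual connectivity condition: every two nodes are directly linked at least once in any $B$ rounds. We ask how much this guarantee is worth. For $n$ nodes and weights at least $\eta$, the standard consensus time bound $O(n^2B/\eta)$ makes no use of it. We show that the exact order is $B\min\{B,n\}/\eta$. We then let the guaranteed links form an arbitrary connected graph. For $B\ge 64n$, we determine both the worst-case consensus time and the worst-case dynamic regret of Euclidean DABMD, up to absolute constants. They are governed by two different parameters, both built from vertex boundaries. For example, consensus takes $\Theta(nB/\eta)$ rounds for an expander, $\Theta(n^{3/2}B/\eta)$ for a planar grid, and $\Theta(n^2B/\eta)$ for a star.

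## 1. Introduction

In a mobile or shared computing network, the operator rarely controls which links are active in a given round. It may still be possible to promise that certain links recur, while others appear opportunistically. Distributed online algorithms average over whichever links are present, and their regret depends on how quickly this removes disagreement.

Eshraghi & Liang (2020) analyze DABMD under the strongest promise of this kind. Their condition (2) requires *every pair* of nodes to be linked in every window of $B$ rounds. Their proofs then invoke a bound that needs only a connected set of recurring links, and whose constants are exponential in $nB$. This raises a question: **how does the set of guaranteed links determine the speed of consensus, and hence the regret?**

One might expect a few windows to suffice when all pairs meet. However, exchanges between nodes with nearly equal values remove very little disagreement, and a long sequence of them can bring two nodes to the same value just before they meet. Their guaranteed link then achieves nothing. We quantify the disagreement that such a maneuver must lose. The loss is incurred once per node rather than once per link, so the answer involves vertex boundaries.

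**Contributions.** Under all-pairs connectivity, we find the order of the consensus time for every window length above a constant multiple of the smallest feasible one. We also obtain a regret bound for DABMD in every norm, with network factor $\sqrt{nB/\eta}$. Our main result treats an arbitrary graph of guaranteed links, with matching upper and lower bounds on both consensus time and Euclidean dynamic regret. It shows that the regret can be polynomially smaller than the consensus time suggests.

## 2. Related Works

### 2.1. Consensus over Time-Varying Networks

Recurring-link assumptions go back to Tsitsiklis et al. (1986), and the exponential bound above is from Nedić & Ozdaglar (2009). The closest work is Nedić et al. (2009), which proves the bound $O(n^2B/\eta)$. It is tight when only connectivity is promised. Our results refine it graph by graph.

Sauerwald & Zanetti (2019) bound mixing through a time-averaged matrix, and Chitour et al. (2021) study the worst decay rate of general persistently excited linear systems. Our elementary $O(B^2/\eta)$ bound is in this spirit, whereas our main estimates lose nothing as the window grows. For particular periodic gossip sequences, the effects of weights and link order are studied by Mangoubi et al. (2013) and Yu et al. (2017).

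Our upper bounds use the evolving sets of Morris & Peres (2005) and the partial-sum curve of Lovász & Simonovits (1993). Passing between matchings and vertex separators is familiar from graph width parameters (Vatshelle, 2012). Making agents meet by swaps along a path appears in Benjamini et al. (2014).

### 2.2. Distributed Online Optimization

Shahrampour & Jadbabaie (2017) bound the dynamic regret of distributed mirror descent on a fixed graph. Eshraghi & Liang (2020) allow varying graphs and minibatch sizes. We reuse their reduction from regret to disagreement. Wan et al. (2024) obtain nearly optimal static regret for a fixed gossip matrix in terms of its spectral gap.

## 3. Network Model and Problem Formulation

### 3.1. Networks with Guaranteed Links

Let $G$ be a connected graph on $n\ge3$ nodes, and let $0<\eta\le1/2$. A *window* is any $B$ consecutive rounds. Matrices $P^1,P^2,\dots$ are *admissible* if:

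(a) each $P^t$ is doubly stochastic and has symmetric support;

(b) all diagonal entries and all nonzero entries are at least $\eta$;

(c) for each edge $ij$ of $G$, every window contains a round with $P^t_{ij}>0$.

Links outside $G$ may appear arbitrarily. The model of Eshraghi & Liang (2020) is $G=K_n$.

**Remark 1.** The diagonal condition is not listed in that paper, but the bound it cites assumes it. It cannot be dropped. For odd $n$, the permutations $i\mapsto t-i \pmod n$ link all pairs in every $n$ rounds and never mix.

**Definition 1.** The *consensus time* $\tau(G,B,\eta)$ is the least $m$ such that $\|\Phi x\|_2\le\frac12\|x\|_2$ for every product $\Phi=P^{t+m-1}\cdots P^t$ from an admissible sequence and every $x\in\mathbb R^n$ with mean zero.

### 3.2. Distributed Online Optimization

Let $f_{i,t}$ be the mean cost over the minibatch of node $i$ in round $t$, whatever its size. We assume only that it is convex and 1-Lipschitz on a compact convex set $\mathcal X$. From a common initial point, DABMD with step size $\alpha$ computes

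$$y_{i,t}=\sum_jP^t_{ij}x_{j,t},\qquad x_{i,t+1}=\operatorname*{argmin}_{x\in\mathcal X}\{\alpha\langle g_{i,t},x\rangle+D_r(x,y_{i,t})\},$$

where $g_{i,t}\in\partial f_{i,t}(y_{i,t})$ and $\|g_{i,t}\|_*\le1$. The regularizer $r$ is 1-strongly convex. Its Bregman divergence $D_r$ is at most $R^2$, is $M$-Lipschitz in its first argument, and is convex in its second. With $f_t=\frac1n\sum_if_{i,t}$, the dynamic regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\frac1n\sum_if_t(x_{i,t})-f_t(x_t^*)\Big).$$

Here the $x_t^*$ are minimizers of the $f_t$ with $\sum_{t<T}\|x^*_{t+1}-x^*_t\|\le A$. For equal batch sizes $b$, this is the regret of Eshraghi & Liang (2020) divided by $nb$.

**Definition 2.** Take the Euclidean unit ball, $r=\frac12\|\cdot\|_2^2$, and initial point $0$. Then $\mathrm{Reg}^*$ is the infimum over $\alpha>0$ of the supremum of $\mathrm{Reg}_T$ over admissible networks and costs.

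Statements about $\mathrm{Reg}^*$ assume that $A\ge2$ and that $T/A$ exceeds a threshold depending only on $n,B,\eta$. The letters $c,C$ denote positive absolute constants that may change between uses.

## 4. All-Pairs Connectivity

We begin with a deviation bound that holds in every norm.

**Lemma 1.** *Let $G=K_n$. Every product $\Phi$ of $m$ consecutive admissible matrices satisfies*

$$\sum_j\Big|\Phi_{ij}-\frac1n\Big|\le2\Big(1-\frac\eta n\Big)^{\lfloor m/B\rfloor}\quad\text{for all } i.$$

*Consequently, DABMD satisfies $\|x_{i,t}-\bar x_t\|\le2\alpha nB/\eta$, where $\bar x_t=\frac1n\sum_ix_{i,t}$.*

Lemma 1 is proved in App. A. The corresponding coefficient of $\alpha$ in Lemma 1 of Eshraghi & Liang (2020) exceeds $\eta^{-2(n-1)B}$.

**Theorem 2.** *If $B\ge24\max\{1,\eta n\}$, then*

$$\tau(K_n,B,\eta)=\Theta\big(B\min\{B,n\}/\eta\big).$$

*The upper bound holds for all $B$.*

**Theorem 3.** *Let $G=K_n$. In every geometry, a suitable step size gives*

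$$\mathrm{Reg}_T\le\sqrt{18(R^2+MA)\,T\,nB/\eta}.$$

*If $B\ge24\max\{1,\eta n\}$, then $\mathrm{Reg}^*=\Theta\big(\sqrt{ATB\min\{B,n\}/\eta}\big)$.*

Theorem 2 is proved in Apps. C and D, and Theorem 3 in App. E.

**Remark 2.** A node has fewer than $1/\eta$ neighbors in each round. Hence all-pairs connectivity forces $B>\eta(n-1)$, and the condition on $B$ is within a constant factor of feasibility.

**Remark 3.** The regret lower bounds use costs that vary across nodes and rounds, as in Shahrampour & Jadbabaie (2017). We do not claim them for identically distributed samples.

## 5. Arbitrary Guaranteed Graphs

Given an ordering of the nodes, let $S_l$ consist of the first $l$ nodes. Let $\sigma_l$ be the number of nodes of $S_l$ with a $G$-neighbor outside $S_l$. Write $\hat l=\min\{l,n-l\}$.

**Definition 3.** With the outer maxima taken over all orderings,

$$\rho(G)=\max\ \max_{1\le s\le n/2}\ s\sum_{l=s}^{n-s}\frac1{\sigma_l},\qquad \omega(G)=\max\ \frac1n\sum_{l=1}^{n-1}\frac{\hat l^{\,2}}{\sigma_l}.$$

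Taking $s=\lceil n/4\rceil$ and using $\sigma_l\le n-1$ gives $\omega\ge n/32$. The inequality $\hat l^{\,2}\le2\sum_{s\le\hat l}s$ gives $\omega\le\rho$.

Let $\nu(S)$ be the largest number of vertex-disjoint edges of $G$ between $S$ and its complement, and put $\nu_l=\nu(S_l)$. For the product $\Phi$ over one window, write $\mathcal D(x)=\|x\|_2^2-\|\Phi x\|_2^2$. The next lemma is the core of the analysis.

**Lemma 4.** *Order the nodes so that $x_1\ge\dots\ge x_n$, and let $a_l=x_l-x_{l+1}$. Let $J_1,\dots,J_K$ be disjoint intervals in $\{1,\dots,n-1\}$ with $|J_k|\le\min_{l\in J_k}\nu_l$. Then*

$$\mathcal D(x)\ge\frac{\eta}{192}\sum_{k=1}^K\Big(\sum_{l\in J_k}a_l\Big)^2.$$

Lemma 4 is proved in App. B. With singleton intervals it is, up to the constant, the key inequality of Nedić et al. (2009). The gain is that many gaps can be added before they are squared.

**Theorem 5.** *For every connected $G$ and every $B\ge64n$,*

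$$\tau(G,B,\eta)=\Theta\big(B\rho(G)/\eta\big).$$

**Theorem 6.** *For every connected $G$ and every $B\ge64n$,*

$$\mathrm{Reg}^*=\Theta\Big(\sqrt{ATB\,\omega(G)/\eta}\Big).$$

The constants are absolute, and both upper bounds hold for all $B$. The proofs are in Apps. C–E.

**Remark 4.** The lower bounds use symmetric matrices in which each node has at most one neighbor per round, possibly through a link outside $G$. For $\eta=1/2$, they use ordinary pairwise averaging.

## 6. Examples

| Guaranteed graph | Order of $\rho$ and $\omega$ |
|---|---|
| Complete graph or vertex expander | $n$ |
| Two equal cliques joined by an edge | $n\log n$ |
| Grid with equal sides in fixed dimension $d$ | $n^{1+1/d}$ |
| Path, cycle, or star | $n^2$ |

For expanders, $\sigma_l=\Omega(\hat l)$. For the two cliques, $\sigma_l=l$ when $l<n/2$ and $\sigma_l\ge\max\{1,l-n/2\}$ otherwise. Listing one clique first attains this up to an additive one. For grids, isoperimetry gives $\sigma_l=\Omega(\hat l^{\,1-1/d})$ (Bollobás & Leader, 1991), and lexicographic order gives $\sigma_l\le n^{1-1/d}$. The graphs in the last row have orderings with $\sigma_l\le2$.

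If $G$ is $\kappa$-vertex-connected, then $\sigma_l\ge\min\{l,\kappa\}$. Thus $\tau=O(n^2B/(\kappa\eta))$, which improves the classical bound by the factor $\kappa$.

The two parameters can differ. Attach a path of $m=\lfloor n^{2/3}\rfloor$ nodes to a clique. Listing the path first gives $\rho=\Omega(n^{4/3})$. Every ordering has $\sigma_l\ge l-m$ for $l<n-m$, so $\omega=O(n+m^3/n)=O(n)$. A regret bound of the form $\sqrt{AT\tau}$ is therefore polynomially loose on this graph.

## 7. Conclusion

We have determined what a set of guaranteed links is worth to consensus averaging and to Euclidean DABMD. For long windows, guaranteeing all pairs saves a factor of order $n$ in consensus time over mere connectivity, and a sparse expander saves as much. The sharp order for general graphs with $B\ll n$ remains open.

## References

Benjamini, I., Shinkar, I., and Tsur, G. Acquaintance time of a graph. *SIAM J. Discrete Math.*, 2014.

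Bollobás, B. and Leader, I. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.

Chitour, Y., Mason, P., and Prandi, D. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. *SIAM J. Control Optim.*, 2021. arXiv:2006.02935.

Eshraghi, N. and Liang, B. Distributed online optimization over a heterogeneous network with any-batch mirror descent. *ICML*, 2020.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

Mangoubi, O., Mou, S., Liu, J., and Morse, A. S. Towards optimal convex combination rules for gossiping. *ACC*, 2013.

Miclo, L. An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields*, 1999.

Morris, B. and Peres, Y. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields*, 2005.

Nedić, A. and Ozdaglar, A. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control*, 2009.

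Nedić, A., Olshevsky, A., Ozdaglar, A., and Tsitsiklis, J. N. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control*, 2009.

Sauerwald, T. and Zanetti, L. Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities. *ICALP*, 2019. arXiv:1903.01342.

Sen, P. Achieving the Han–Kobayashi inner bound for the quantum interference channel. *ISIT*, 2012.

Shahrampour, S. and Jadbabaie, A. Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Automat. Control*, 2017.

Tsitsiklis, J., Bertsekas, D., and Athans, M. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automat. Control*, 1986.

Vatshelle, M. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.

Wan, Y., Wei, T., Song, M., and Zhang, L. Nearly optimal regret for decentralized online convex optimization. *COLT*, 2024.

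Yu, C., Anderson, B. D. O., Mou, S., Liu, J., He, F., and Morse, A. S. Distributed averaging using periodic gossiping. *IEEE Trans. Automat. Control*, 2017.

## A. Proof of Lemma 1

### A.1. Key Lemma

Number the rounds of a window $1,\dots,B$. Given a set $S$ of nodes, define

$$Z_0=S,\qquad Z_t=\{i:(P^t\mathbf 1_{Z_{t-1}})_i\ge U_t\},$$

where the $U_t$ are independent and uniform on $(0,1]$. Then $\mathbb E\mathbf 1_{Z_t}=P^t\cdots P^1\mathbf 1_S$. By double stochasticity, $\xi_t=|Z_t|-|S|$ is an integer-valued martingale. Put

$$Q(j)=\tfrac12\big(\mathbb E|\xi_B-j|-|j|\big).$$

This equals $\mathbb E(\xi_B-j)_+$ for $j\ge0$ and $\mathbb E(j-\xi_B)_+$ for $j\le0$. So $Q$ is nonnegative and does not increase as $j$ moves away from $0$.

**Lemma 7.** *We have $\mathbb E\xi_B^2\ge\eta\nu(S)$. Also, $\sum_{|j|\le m}Q(j)\ge\eta m/4$ for every integer $1\le m\le\nu(S)$.*

*Proof.* Call node $i$ *exposed* in round $t$ if $0<(P^t\mathbf 1_{Z_{t-1}})_i<1$, and let $k_t$ count the exposed nodes. An unexposed node keeps its membership status, because $P^t_{ii}>0$.

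Consider an edge of $G$ leaving $S$. If neither endpoint is exposed before the edge is active, both are exposed in that round. Hence $\sum_tk_t\ge\nu(S)$ on every sample path.

For an exposed node, $(P^t\mathbf 1_{Z_{t-1}})_i\in[\eta,1-\eta]$. Thus $Z_t$ contains all exposed nodes if $U_t\le\eta$, and none if $U_t>1-\eta$. These two outcomes differ in size by $k_t$, so

$$\mathbb E\big[\,|\xi_t-\xi_{t-1}|\ \big|\ Z_0,\dots,Z_{t-1}\big]\ge\eta k_t.\tag{1}$$

The increments are orthogonal, and $u^2\ge|u|$ for integers $u$. This proves the first claim.

For the second, let $\phi(u)=\frac12\sum_{|j|\le m}(|u-j|-|j|)$, so that $\sum_{|j|\le m}Q(j)=\mathbb E\phi(\xi_B)$. Let $p$ be the probability that $|\xi_t|>m$ for some $t\le B$. Since $\phi$ is convex and $\phi(u)\ge|u|/2$, optional stopping gives $\mathbb E\phi(\xi_B)\ge pm/2$.

Each summand of $\phi(\xi_t)$ is a submartingale. When $|\xi_{t-1}|\le m$, the summand $j=\xi_{t-1}$ gains at least $\eta k_t/2$ in conditional expectation, by (1). Therefore $\mathbb E\phi(\xi_B)\ge(1-p)\eta m/2$. One of the two bounds is at least $\eta m/4$. □

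### A.2. Proof of the Lemma

Apply the construction to the transposed matrices in reverse order, starting from $\{i\}$. These matrices also satisfy (a)–(c), and $\mathbb E\mathbf 1_{Z_m}$ is row $i$ of $\Phi$.

The process $V_t=|Z_t|(n-|Z_t|)$ is a supermartingale. In $K_n$ we have $\nu(S)\ge|S|(n-|S|)/n$. By Lemma 7, each window therefore multiplies $\mathbb EV_t$ by at most $1-\eta/n$. Since $\mathbb E|Z_m|=1$,

$$\sum_j\Big|\Phi_{ij}-\frac1n\Big|\le\mathbb E\Big\|\mathbf 1_{Z_m}-\frac{|Z_m|}n\mathbf 1\Big\|_1=\frac2n\mathbb EV_m\le2\Big(1-\frac\eta n\Big)^{\lfloor m/B\rfloor}.$$

By strong convexity, $e_{j,s}=x_{j,s+1}-y_{j,s}$ has norm at most $\alpha$. Unrolling the updates gives

$$x_{i,t}-\bar x_t=\sum_{s<t}\sum_j\Big([P^{t-1}\cdots P^{s+1}]_{ij}-\frac1n\Big)e_{j,s}.$$

Summing the geometric series completes the proof. □

## B. Proof of Lemma 4

Adding a constant to $x$ does not change $\mathcal D(x)$, so assume $x_n=0$. Set $a_l=0$ outside $\{1,\dots,n-1\}$. Then $x=\sum_la_l\mathbf 1_{S_l}$. Define

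$$F(k)=\sum_{i\le k}x_i=\sum_la_l\min\{k,l\}.$$

We have $\|x\|_2^2=\sum_la_lF(l)$. Double stochasticity gives $\langle\Phi x,\mathbf 1_Z\rangle\le F(|Z|)$ for every set $Z$.

Let $Z^l$ be the evolving set at the end of the window when started from $S_l$, and let $Q_l$ be the associated function. Since $\Phi x=\sum_la_l\mathbb E\mathbf 1_{Z^l}$, we get $\|\Phi x\|_2^2\le\sum_la_l\mathbb EF(|Z^l|)$. Using $\min\{u,v\}=(u+v-|u-v|)/2$ and $\mathbb E|Z^l|=l$,

$$\mathcal D(x)\ge\sum_la_l\big(F(l)-\mathbb EF(|Z^l|)\big)=\sum_la_l\sum_ja_{l+j}Q_l(j).\tag{2}$$

Every term on the right is nonnegative.

Fix one interval $J=J_k$. Put $m=|J|$, $\Delta=\sum_{l\in J}a_l$ and $\varepsilon=\Delta/(12m)$. Call $l\in J$ *good* if the mean of $a$ is at least $\varepsilon$ on each of the integer intervals $[l,l+j]$ and $[l-j,l]$ with $0\le j\le m$.

Each bad index lies in an interval of mean below $\varepsilon$, and all these intervals lie within $3m$ consecutive integers. A minimal subfamily covering the bad indices covers each integer at most twice. So the $a_l$ at bad indices sum to at most $6m\varepsilon=\Delta/2$, and those at good indices sum to at least $\Delta/2$.

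For good $l$, summation by parts and the monotonicity of $Q_l$ give

$$\sum_{j=0}^ma_{l\pm j}Q_l(\pm j)\ge\varepsilon\sum_{j=0}^mQ_l(\pm j)$$

for either sign. Average the two inequalities and apply Lemma 7, which is allowed since $m\le\nu_l$. This yields

$$\sum_ja_{l+j}Q_l(j)\ge\varepsilon\eta m/8=\eta\Delta/96.$$

Thus the indices $l\in J$ contribute at least $\eta\Delta^2/192$ to (2). Summing over the intervals proves the lemma. □

## C. Upper Bounds in Theorems 2 and 5

### C.1. Key Lemma

Put $q=\lfloor n/2\rfloor$. For every ordering, $1\le\nu_l\le l$ when $1\le l<n$, and $|\nu_{l+1}-\nu_l|\le1$.

**Lemma 8.** *For every ordering and every $1\le s\le q$,*

$$s\sum_{l=s}^q\frac1{\nu_l}\le C\rho,\qquad\sum_{l=1}^q\frac{l^2}{\nu_l}\le Cn\omega.$$

*Proof.* Indices with $\nu_l>l/2$ contribute at most $n$ and $n^2$, respectively. This is acceptable because $\rho\ge\omega\ge n/32$. It remains to treat the indices with $\nu_l\le l/2$.

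Let $N(X)$ denote the set of $G$-neighbors of $X$. The deficiency form of Hall's theorem states that

$$\nu_l=\min_{X\subseteq S_l}\psi_l(X),\qquad\psi_l(X)=|S_l\cup N(X)|-|X|.$$

For $X\subseteq S_l$ and $X'\subseteq S_{l+1}$, inclusion–exclusion gives

$$\psi_l(X\cap X')+\psi_{l+1}(X\cup X')\le\psi_l(X)+\psi_{l+1}(X').$$

If $X$ and $X'$ are minimizers, then $X\cup X'$ is therefore a minimizer of $\psi_{l+1}$. So we can choose minimizers $X_1\subseteq X_2\subseteq\cdots$. The sets $Y_l=S_l\cup N(X_l)$ are also nested, and

$$l-\nu_l\le|X_l|\le l\le|Y_l|\le l+\nu_l.$$

We use two new orderings.

*First ordering.* Make every $Y_l$ an initial segment. The prefix of length $j=l+\nu_l$ contains $Y_l$, so its boundary avoids $X_l$. Hence $\sigma_j\le2\nu_l$. The map $l\mapsto l+\nu_l$ is nondecreasing, and it is injective on the indices with $\nu_{l+1}\ge\nu_l$.

*Second ordering.* Make every $X_l$ a final segment. The complement of the prefix of length $j=n-l+\nu_l$ lies in $X_l$, so the boundary of this prefix lies in $Y_l$. Hence $\sigma_j\le|Y_l|-(l-\nu_l)\le2\nu_l$. The map $l\mapsto l-\nu_l$ is nondecreasing, and it is injective on the indices with $\nu_{l+1}<\nu_l$.

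In both cases, $\nu_l\le l/2$ and $l\le q$ imply $\hat j\ge l/2$. By Definition 3, with $\lceil s/2\rceil$ in place of $s$, each class of indices contributes at most $4\rho$ to the first expression. Each contributes at most $8n\omega$ to the second. □

### C.2. General Graphs

We show that every $x$ with mean zero satisfies

$$\mathcal D(x)\ge\frac{c\eta}{\rho}\|x\|_2^2,\qquad\mathcal D(x)\ge\frac{c\eta}{n\omega}\|x\|_1^2.\tag{3}$$

Sort $x$ as in Lemma 4. Partition $\{1,\dots,q\}$ from left to right into intervals $J_1,\dots,J_K$. An interval starting at $s_k$ has length $m_k=\lceil\nu_{s_k}/2\rceil$, except that the last may be shorter. Then $\nu_l\ge m_k$ on $J_k$. With $\Delta_k=\sum_{l\in J_k}a_l$, Lemma 4 gives

$$\sum_k\Delta_k^2\le192\,\mathcal D(x)/\eta.$$

The last index of $J_k$ is at most $2s_k$. For $k<K$ we have $\nu_l\le3m_k$ on $J_k$, so $\sum_{l\in J_k}1/\nu_l\ge1/3$. Lemma 8 now yields

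$$(K-k+1)\sum_{i\le k}m_i\le2s_k\Big(1+3\sum_{l=s_k}^q\frac1{\nu_l}\Big)\le C\rho,\qquad \sum_ks_k^2\le n^2+3\sum_{l\le q}\frac{l^2}{\nu_l}\le Cn\omega.$$

The discrete Hardy inequality (Miclo, 1999) states that, for nonnegative $m_k$ and real $\Delta_k$,

$$\sum_km_k\Big(\sum_{j\ge k}\Delta_j\Big)^2\le4\max_k\Big\{(K-k+1)\sum_{i\le k}m_i\Big\}\sum_k\Delta_k^2.$$

Since $0\le x_l-x_{q+1}\le\sum_{j\ge k}\Delta_j$ on $J_k$, it follows that

$$\sum_{l\le q}(x_l-x_{q+1})^2\le C\rho\,\mathcal D(x)/\eta.$$

By Cauchy–Schwarz, we also have

$$\sum_{l\le q}(x_l-x_{q+1})=\sum_{l\le q}la_l\le2\sum_ks_k\Delta_k\le C\sqrt{n\omega\,\mathcal D(x)/\eta}.$$

Apply the same bounds to $-x$. Together they bound $\|x-\theta\mathbf 1\|_2^2$ and $\|x-\theta\mathbf 1\|_1$ for a median $\theta$ of $x$. As $x$ has mean zero, $\|x\|_2\le\|x-\theta\mathbf 1\|_2$ and $\|x\|_1\le2\|x-\theta\mathbf 1\|_1$. This proves (3), and iterating over windows gives $\tau\le CB\rho/\eta$. □

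### C.3. The Complete Graph

For $K_n$ we have $\sigma_l=l$, so $\rho\le n$. For a bound in terms of $B$, let $x^0=x$ have mean zero and put $x^t=P^tx^{t-1}$. Double stochasticity gives

$$\mathcal D(x)=\sum_{t=1}^B\sum_{i,j}P^t_{ij}(x_i^t-x_j^{t-1})^2.$$

For $l\le q$, pair the node with the $l$-th largest value with the node with the $l$-th smallest. Each pair straddles a median, so the sum of $(x_i-x_j)^2$ over these pairs is at least $\|x\|_2^2$.

Suppose the pair $ij$ is linked in round $t$. Then $x_i-x_j$ is a signed sum of $x_i^t-x_j^{t-1}$, the first $t$ increments at $i$, and the first $t-1$ increments at $j$. These at most $2B$ differences appear in $\mathcal D(x)$ with weight at least $\eta$, and different pairs use different terms. Cauchy–Schwarz gives $\|x\|_2^2\le2B\mathcal D(x)/\eta$. Combining this with (3),

$$\mathcal D(x)\ge\frac{c\eta}{\min\{B,n\}}\|x\|_2^2,\tag{4}$$

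which gives the upper bound in Theorem 2. □

## D. Lower Bounds in Theorems 2 and 5

### D.1. A Moving Frame

Place the nodes in $n$ slots. To *swap* two nodes, link them with weight $1-\eta$ and self-weight $\eta$, and exchange their slots. Each of the two slots then keeps a fraction $1-\eta$ of its value and receives a fraction $\eta$ of the other's.

In slot coordinates, a round of disjoint swaps is thus a symmetric matrix $W$ with $0\preceq W\preceq I$. A swap of slots $u,v$ contributes $\eta(z_u-z_v)^2$ to $\langle z,(I-W)z\rangle$. Every symmetric $W$ with $0\preceq W\preceq I$ satisfies

$$\|z-Wx\|_2^2\le\|z-x\|_2^2+\langle z,(I-W)z\rangle.\tag{5}$$

To see this, write $z-Wx=(I-W)z+W(z-x)$ and use convexity of the square in an eigenbasis. For projections, this is the step behind the union bound of Sen (2012).

Our networks have period $B$, and at least $B/2$ consecutive rounds of each period are idle. Hence $\tau>B/2$. For $z$ with mean zero, put

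$$\mathcal E(z)=\sum_{t=1}^B\langle z,(I-W_t)z\rangle.$$

By (5), $\|z-W_{kB}\cdots W_1z\|_2^2\le k\mathcal E(z)$. So $\tau>kB$ for every integer $0\le k<\|z\|_2^2/(4\mathcal E(z))$. Together with $\tau>B/2$, this gives

$$\tau\ge\frac{B\|z\|_2^2}{8\mathcal E(z)}.\tag{6}$$

### D.2. General Graphs

**Lemma 9.** *Fill slots $1,\dots,n$ according to any ordering. There is a schedule of at most $32n$ rounds of disjoint adjacent swaps that swaps the endpoints of every edge of $G$, uses the slot pair $(l,l+1)$ at most $4\sigma_l$ times, and returns every node to its slot.*

*Proof.* Name the nodes by their initial slots. Let $p(u)$ be the largest among $u$ and its neighbors, so that $\sigma_l=|\{u:u\le l<p(u)\}|$.

We proceed recursively, starting from the segment of all slots. Split a segment of $w\ge2$ slots into two halves, after slot $m$. Let $U$ consist of those $u$ with $u\le m<p(u)$ for which both $u$ and $p(u)$ lie in the segment.

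1. Take the members of $U$ from right to left, and move each to slot $m$.
2. Take them from right to left in their new positions, and move each $u$ rightward until it has passed node $p(u)$.
3. Undo both phases, and then treat the two halves in parallel.

Every $u$ with $p(u)>u$ belongs to exactly one set $U$. It passes nodes $u+1,\dots,m$ in phase 1 and nodes $m+1,\dots,p(u)$ in phase 2. So the endpoints of every edge are swapped.

Each phase uses $(l,l+1)$ at most $|\{u\in U:u\le l<p(u)\}|$ times. This is immediate in phase 1. In phase 2 it holds for $l\le m$ because $U$ has been packed to the right, and for $l>m$ because node $p(u)$ can only have moved left. The total is at most $4\sigma_l$.

To parallelize a phase, let the move starting from slot $i$ use $(l,l+1)$ at time $l-2i$, up to a common shift. This preserves the order of any two swaps that share a slot, and it takes at most $2w$ rounds. Segments at depth $j$ have $w\le2n/2^j$, so the total time is at most $\sum_j8\cdot2n/2^j\le32n$. □

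For $B\ge64n$, pad this schedule with idle rounds to length $B$ and repeat it. The network is admissible, and

$$\mathcal E(z)\le4\eta\sum_l\sigma_l(z_l-z_{l+1})^2.\tag{7}$$

Choose the ordering and $s$ attaining $\rho$, and put $H=\rho/s$. Take $z$ with mean zero, with $z_l-z_{l+1}=1/\sigma_l$ for $s\le l\le n-s$, and with all other gaps zero. Its first $s$ entries exceed its last $s$ entries by $H$, so $\|z\|_2^2\ge sH^2/2$. By (7), $\mathcal E(z)\le4\eta H$. Now (6) gives $\tau\ge B\rho/(64\eta)$. □

### D.3. The Complete Graph

Let $w=\lceil4n/B\rceil$, and let $N$ be the largest odd integer at most $n/w$. Either $w=1$ or $w\le8n/B$. The condition $B\ge24\max\{1,\eta n\}$ therefore gives

$$N\ge3,\qquad c\min\{B,n\}\le N\le B/4,\qquad 3w-1\le1/\eta.$$

Form $N$ groups of $w$ nodes, placed in positions $1,\dots,N$. Fewer than $2w$ spare nodes remain. Alternate the following two rounds $N$ times, and then idle until round $B$.

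1. Swap the groups in positions $(1,2),(3,4),\dots$, node by node.
2. For each pair of positions $(2,3),(4,5),\dots$, average its two groups uniformly over a clique and exchange their positions. Average the group in position 1 with the spare nodes in the same way.

All cliques have at most $3w-1$ nodes, so their weights are at least $\eta$.

Label position $2j+1$ by $j$ and position $2j$ by $-j$, modulo $N$. Each pair of rounds adds 1 to every group's label, and the cliques join opposite labels. Groups starting at $u$ and $v$ thus share a clique after $k$ pairs of rounds when $u+v+2k\equiv0$. This has a solution because $N$ is odd. Every group also meets the spare nodes and returns to its position. Hence the periodic network is admissible.

Let $z$ equal $\lfloor l/2\rfloor/N$ on the slots of position $l$ and $0$ on the spare slots, and then subtract its mean. Rounds of the second kind are orthogonal projections that fix $z$. Each round of the first kind contributes at most $\eta w/(2N)$ to $\mathcal E(z)$. Therefore

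$$\|z\|_\infty\le1,\qquad\|z\|_2^2\ge cn,\qquad\mathcal E(z)\le\eta n/(2N).\tag{8}$$

By (6), $\tau\ge cBN/\eta$. □

## E. Proofs of Theorems 3 and 6

Let $\Lambda=B\min\{B,n\}/\eta$ for Theorem 3 and $\Lambda=B\omega/\eta$ for Theorem 6. In both cases $\Lambda\ge cB$.

### E.1. Upper Bounds

The standard mirror descent inequality is

$$\alpha\big(f_{i,t}(y_{i,t})-f_{i,t}(x_t^*)\big)\le D_r(x_t^*,y_{i,t})-D_r(x_t^*,x_{i,t+1})+\alpha^2/2.$$

Convexity in the second argument gives $\sum_iD_r(x_t^*,y_{i,t})\le\sum_iD_r(x_t^*,x_{i,t})$. With $d_t=\frac1n\sum_i\|x_{i,t}-\bar x_t\|$, Lipschitz continuity gives

$$\frac1n\sum_if_t(x_{i,t})\le f_t(\bar x_t)+d_t\le\frac1n\sum_if_{i,t}(y_{i,t})+2d_t.$$

Telescoping, at a cost of $M\|x^*_{t+1}-x^*_t\|$ per round, we obtain

$$\mathrm{Reg}_T\le\frac{R^2+MA}{\alpha}+\frac{\alpha T}2+2\sum_td_t.\tag{9}$$

Inserting Lemma 1 and optimizing $\alpha$ proves the first claim of Theorem 3.

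Now take the Euclidean case. By (3), or by (4) and Cauchy–Schwarz, every $x\in\mathbb R^n$ with mean zero satisfies $\mathcal D(x)\ge cB\|x\|_1^2/(n\Lambda)$. Apply this to the numbers $\langle\zeta,x_{i,t}-\bar x_t\rangle$ for a standard Gaussian vector $\zeta$, take expectations, and use Jensen's inequality. This shows that averaging over one window lowers $V_t=\frac1n\sum_i\|x_{i,t}-\bar x_t\|_2^2$ by at least $cBd_t^2/\Lambda$.

Averaging does not increase $d_t$, and the gradient steps of a window add a vector of norm at most $2\alpha B$ to each node's deviation. Thus

$$V_{t+B}\le V_t-\frac{cB}\Lambda d_t^2+4\alpha Bd_t+4\alpha^2B^2.$$

Sum over $t=1,B+1,\dots$ up to $T$, taking costs after round $T$ to be zero. Since $V_1=0$, the mean $\bar d$ of these $d_t$ satisfies $c\bar d^{\,2}/\Lambda\le4\alpha\bar d+4\alpha^2B$. Hence $\bar d\le C\alpha\Lambda$. As $d_{t+1}\le d_t+2\alpha$, we get $\sum_{t\le T}d_t\le C\alpha\Lambda T$ for $T\ge B$. Taking $\alpha=\sqrt{A/(\Lambda T)}$ in (9), with $R^2=M=2$, gives $\mathrm{Reg}^*\le C\sqrt{A\Lambda T}$.

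### E.2. Lower Bounds

Our costs depend on one coordinate, so take $\mathcal X=[-1,1]$. Fix $\alpha>0$, let $\mathcal W$ be its worst-case regret, and put $\beta=\min\{\alpha,\sqrt{A/(\Lambda T)}\}$. We use three cost sequences.

*Disagreement.* We need a network from App. D and vectors $z,h$ with mean zero such that $\|h\|_\infty\le1$, $\langle h,z\rangle>0$ and

$$\frac{B\langle h,z\rangle^2}{n\,\mathcal E(z)}\ge c\Lambda.\tag{10}$$

For Theorem 3, take $h=z$ in (8). For Theorem 6, apply Lemma 9 to an ordering attaining $\omega$, and set $z_l-z_{l+1}=\hat l/\sigma_l$. Let $h$ be $1$ on the first $q$ slots, $-1$ on the last $q$, and $0$ on any middle slot. Then $\langle h,z\rangle=n\omega$, and (7) gives $\mathcal E(z)\le4\eta n\omega$.

Let $\gamma=\beta/2$. In slot coordinates, define

$$x_1=0,\qquad y_t=W_tx_t,\qquad x_{t+1}=y_t+\gamma h.$$

These vectors have mean zero and Euclidean norm at most $2\gamma\tau\sqrt n$, which is below 1 when $T/A$ is large. If node $i$ occupies slot $l$ after the averaging step of round $t$, give it the cost

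$$f_{i,t}(u)=-\frac\gamma\alpha h_lu+\frac12\Big(\frac{y_{i,t}}2-u\Big)_+\mathbf 1\{y_{i,t}>0\}.$$

This cost is convex and 1-Lipschitz. Its second term vanishes near $y_{i,t}$, so DABMD follows the stated trajectory. The linear terms cancel in $f_t$, so $u=1$ is a minimizer with value zero in every round. By Jensen's inequality, the regret in round $t$ is at least

$$f_t(0)=\frac{\|y_t\|_1}{8n}\ge\frac{\langle h,y_t\rangle}{8n}.$$

For any $\lambda>0$, inequality (5) gives

$$\|\lambda z-x_{t+1}\|_2^2\le\|\lambda z-x_t\|_2^2+\lambda^2\langle z,(I-W_t)z\rangle-2\gamma\lambda\langle h,z\rangle+2\gamma\langle h,y_t\rangle+\gamma^2n.$$

For large $T$, we have $\|z\|_2^2+\sum_{t\le T}\langle z,(I-W_t)z\rangle\le2T\mathcal E(z)/B$. Sum over $t$ and choose $\lambda=\gamma B\langle h,z\rangle/(2\mathcal E(z))$ to obtain

$$\sum_t\langle h,y_t\rangle\ge\frac{\gamma T}2\Big(\frac{B\langle h,z\rangle^2}{2\mathcal E(z)}-n\Big).$$

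By (10), $\mathcal W\ge c\beta\Lambda T-\beta T/32$.

*Oscillation.* Give every node the cost $|u-v|$ with $v=\min\{\alpha,1\}/2$. The iterates alternate around $v$ and stay at distance at least $v$ from it. Hence $\mathcal W\ge\beta T/2$. With the previous bound, this gives $\mathcal W\ge c\beta\Lambda T$.

*Tracking.* Split the horizon into $\lfloor A/2\rfloor+1$ nearly equal blocks. In each block, give all nodes the cost $u$ or all nodes the cost $-u$, choosing the sign so that the minimizer is at distance at least 1 from the iterate at the start of the block. The path length is at most $A$. An iterate moves at most $\alpha$ per round, so each block has regret at least half the minimum of its length and $1/(2\alpha)$. Hence $\mathcal W\ge\min\{T/4,\ A/(8\alpha)\}$.

If $\alpha\ge\sqrt{A/(\Lambda T)}$, the first two sequences give $\mathcal W\ge c\sqrt{A\Lambda T}$. Otherwise the third gives the same bound once $T\ge A\Lambda$. □
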